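\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Real}{Re}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddb}{i\partial\bar\partial}
\allowdisplaybreaks

\begin{document}

\title{Regularized measured and Petz--R\'enyi relative entropies\\
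of quantum channels below order one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi relative entropies of order $\alpha<1$ govern the error probability
when two quantum channels are distinguished by repeating a probe. Entangling
the probe across a block of channel uses can help, so the ultimate rate is a
limit over unbounded block lengths. In this paper, we prove a single-letter
variational formula for this limit. It holds for every pair of
finite-dimensional channels and every $\alpha\in(0,1)$, for the measured,
the Petz, and (when $\alpha\geq1/2$) the sandwiched R\'enyi relative entropy.
The optimization is over plurisubharmonic functions of one input operator
that obey a Cauchy--Schwarz inequality. Suppose further that the products of
Kraus operators of the two channels span all input operators, as they do when
either Choi operator is invertible. We then prove that a block length
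polynomial in the dimensions, the inverse accuracy, and a condition number
suffices to approximate the limit. For such channels, with rational data, the
limits are therefore computable. In fixed dimension, the measured ones,
including the regularized channel fidelity, are approximated by semi-definite
programs of size polynomial in the inverse accuracy and the condition number.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

A simple way to distinguish two quantum channels $\cN$ and $\cM$ is to send a
probe through the unknown channel, measure it, and repeat. The error exponents
of such hybrid quantum--classical strategies are given by measured relative
entropies of channels, and Huang and Wilde~\cite{HW} showed that these can be
computed by semi-definite programming. A better device can entangle its probe
across $n$ channel uses. Applying the programs of~\cite{HW} to
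$\cN^{\otimes n}$ and $\cM^{\otimes n}$ gives a rate for each $n$, and the
supremum of these rates is the \emph{regularized} relative entropy. Each
program is only a lower bound on it. One would like to know what the supremum
is, and how large a block is needed to approach it.

For R\'enyi orders $\alpha\geq1$, much is known. The regularized quantities
obey a chain rule~\cite{FFRS,FF}. Fawzi and Fawzi~\cite{FF} constructed
converging upper bounds for $\alpha>1$, which were made efficient in fixed
dimension in~\cite{FST}. Continuity as $\alpha\downarrow1$ was recently proved
in~\cite{GJL,WY,SS}, and it implies computability at $\alpha=1$~\cite{SS}. Xu
and Fang~\cite{XF} obtained polynomial bounds on the block length at
$\alpha=1$ when the Choi operator of $\cM$ is invertible.

The orders $\alpha<1$ are the ones that enter the Chernoff and Hoeffding
exponents, and $\alpha=1/2$ gives the fidelity. They behave differently,
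because interference between inputs can suppress the overlap of the outputs.
For example, any two distinct unitary channels become perfectly distinguishable
with enough parallel uses~\cite{Acin}; see~\cite{DGLL} for general channels.
At $\alpha=1/2$, even the regularized quantity is not additive, so the chain
rule fails (Appendix~\ref{app:nonadd}). To our knowledge, outside of special
classes of channels, no single-letter formula, rate of convergence, or proof of
computability was available for any $\alpha\in(0,1)$.

\subsection{Summary of results}

We treat the $\alpha$-$z$ R\'enyi relative entropies in the range
\begin{equation}
0<\alpha<1,\qquad \max\{\alpha,1-\alpha\}\leq z\leq1. \label{eq:range}
\end{equation}
The Petz case is $z=1$. The regularized measured case is
$z=\max\{\alpha,1-\alpha\}$, which is the sandwiched case when $\alpha\geq1/2$.

Our first result (Theorem~\ref{thm:formula}) is a single-letter formula for the
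regularization, valid for all pairs of channels. It is simplest for the root
fidelity $\sqrt F$, minimized over inputs with a reference system. In terms of
Kraus operators $(N_i)_i$ and $(M_j)_j$, it reads
\begin{equation}
\lim_{n\to\infty}\frac1n\ln\sqrt F(\cN^{\otimes n},\cM^{\otimes n})
=\inf_u\ \max_{\|C\|\leq1}\ u\Big(\sum_{i,j}C_{ij}N_i^\dagger M_j\Big).
\label{eq:fidelity}
\end{equation}
Here $u$ ranges over the \emph{potentials} of Definition~\ref{def:potential}.
These are normalized plurisubharmonic functions of one input operator that
satisfy $2u(X^\dagger Y)\leq u(X^\dagger X)+u(Y^\dagger Y)$. The optimization
is infinite-dimensional, but it involves no tensor powers and no systems of
unbounded dimension.

Our second result (Theorem~\ref{thm:rate}) assumes that the operators
$N_i^\dagger M_j$ span all input operators. This holds on an open dense set of
pairs, and it is quantified by a number $\gamma\in(0,1]$. We prove that every
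block length
\[
n\geq\big(d_Ad_B/(\gamma\delta)\big)^{c}
\]
attains the regularized R\'enyi relative entropy to within $\delta/(1-\alpha)$.
Here $d_A$ and $d_B$ are the input and output dimensions, and $c$ is an absolute
constant. Some dependence on $\gamma$ is necessary (Remark~\ref{rem:gamma}).
For such pairs, the programs of~\cite{HW} thus give upper bounds as well as lower
bounds. With rational data, the regularized quantities are computable, and so are
the optimal Chernoff exponents of strategies that repeat a block
(Corollaries~\ref{cor:sdp} and~\ref{cor:chernoff}). We do not prove
computability without the spanning assumption.

Both results rest on a realization theorem (Theorem~\ref{thm:realization}). A
state $\rho$ of $n$ input systems defines the function
$\frac1n\ln|\Tr[\rho Z^{\otimes n}]|$, which is essentially a potential. We prove
a converse: every potential is approximated by a state on any sufficiently large
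number of systems, and the number needed does not depend on the potential. A good
probe for a very long block can therefore be converted into a good probe for a
short one.

The realization theorem has two close precedents. Bergweiler and
Eremenko~\cite{BE} characterized the limiting potentials of univariate
polynomials with positive coefficients, which is a commutative and qualitative
analogue. Catlin and D'Angelo~\cite{CD} showed, by comparison with a Bergman
kernel, that high powers of a Hermitian polynomial obeying a strict
Cauchy--Schwarz inequality are sums of squares. We use the same kind of
comparison. Our proofs also borrow the translation argument of~\cite{BT,Berman},
the weighted kernel estimate of~\cite{Delin}, and the use of complex
interpolation for R\'enyi relative entropies from~\cite{Beigi}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and states the tools we need from
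representation theory and complex analysis. Section~\ref{sec:potentials}
concerns states and proves the realization theorem. Section~\ref{sec:channels}
proves the formula and the rate of convergence for channels.
Section~\ref{sec:measured} applies them to measured relative entropies and
hypothesis testing, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite-dimensional. We use the following notation:
\[
\begin{tabular}{cl}
$\bL(A,F)$, $\bL(A)$ & linear maps from $A$ to $F$, and from $A$ to itself\\
$\|X\|$, $\|X\|_p$ & operator norm and Schatten $p$-norm\\
$|X|$ & Hilbert--Schmidt norm (Euclidean norm for vectors)\\
$\bD$ & open unit disc in $\bC$
\end{tabular}
\]
Constants implied by $O(\cdot)$ are absolute.

\subsection{R\'enyi quasi-entropies}

For positive semi-definite $\sigma_0,\sigma_1$ and $(\alpha,z)$ as
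in~\eqref{eq:range}, let
\begin{equation}
Q_{\alpha,z}(\sigma_0\|\sigma_1)\coloneqq
\big\|\sigma_1^{(1-\alpha)/2z}\sigma_0^{\alpha/2z}\big\|_{2z}^{2z}.
\end{equation}
The $\alpha$-$z$ R\'enyi relative entropy of two states is
$\frac1{\alpha-1}\ln Q_{\alpha,z}$. The function $Q_{\alpha,z}$ is continuous and
multiplicative under tensor products, and it does not decrease under
channels~\cite{AD}. The root fidelity is $Q_{1/2,1/2}$.

\subsection{Polynomials and permutation-invariant operators}

A \emph{form} on a complex vector space $\cX$ is a homogeneous holomorphic
polynomial $f$ of degree $n$. It defines a linear functional on
$\Sym^n\cX=\operatorname{span}\{X^{\otimes n}:X\in\cX\}$ by
$\langle f,X^{\otimes n}\rangle=f(X)$. The space of forms has dimension at most
$(n+1)^{\dim\cX}$. A \emph{kernel} is a function
$k(X,Y)=\sum_{i,j}k_{ij}\overline{f_i(X)}f_j(Y)$, where $(f_i)_i$ is a basis of
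forms. We write $k\succeq0$ if the matrix $(k_{ij})$ is positive semi-definite.

When $\cX=\bL(A,F)$, the space $\Sym^n\cX$ consists of the maps
$A^{\otimes n}\to F^{\otimes n}$ that commute with permutations. For an operator
$\rho$ on $A^{\otimes n}$, set
\begin{equation}
p_\rho(Z)\coloneqq\Tr[\rho Z^{\otimes n}],\qquad Z\in\bL(A).
\end{equation}

\begin{lemma}
\label{lem:schur}
Let $\cX=\bL(A,F)$.
\begin{enumerate}
\item If $k\succeq0$, then there is a permutation-invariant $\rho\geq0$ such that
$\int k(UX,UY)\,dU=p_\rho(X^\dagger Y)$, where $dU$ is the Haar probability
measure on the unitary group of $F$.
\item If $\dim A,\dim F\leq m$ and $|f(X)|\leq\|X\|^n$ for all $X$, then
$|\langle f,\xi\rangle|\leq(n+1)^{m^2/2}\|\xi\|$ for all $\xi\in\Sym^n\cX$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Schur--Weyl duality, the elements of $\Sym^n\cX$ are the maps
$\xi=\bigoplus_\lambda\xi_\lambda\otimes I_{m_\lambda}$ with
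$\xi_\lambda\in\bL(S_\lambda A,S_\lambda F)$. The nonzero spaces $S_\lambda F$ are
inequivalent irreducible representations of the unitary group. The averaged kernel
is an invariant positive semi-definite sesquilinear form on $\Sym^n\cX$. By Schur's
lemma, it equals $\sum_\lambda\Tr[r_\lambda\xi_\lambda^\dagger\xi'_\lambda]$ for some
$r_\lambda\geq0$. Taking $\rho=\bigoplus_\lambda r_\lambda\otimes I/m_\lambda$ proves
the first claim.

For the second, pad with zeros so that $A=F=\bC^m$. Write
$\langle f,\xi\rangle=\sum_\lambda\Tr[f_\lambda\xi_\lambda]$ and
$d_\lambda=\dim S_\lambda\bC^m$. Schur orthogonality gives
$\sum_\lambda|f_\lambda|^2/d_\lambda=\int|f(U)|^2dU\leq1$. Hence
\[
|\langle f,\xi\rangle|\leq\sum_\lambda|f_\lambda|\sqrt{d_\lambda}\,\|\xi\|
\leq\Big(\sum_\lambda d_\lambda^2\Big)^{1/2}\|\xi\|,
\]
and $\sum_\lambda d_\lambda^2=\dim\Sym^n\cX\leq(n+1)^{m^2}$.
\end{proof}

\subsection{Plurisubharmonic weights and their properties}

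A function is plurisubharmonic (psh) if it is upper semi-continuous and
subharmonic on every complex line; the value $-\infty$ is allowed. A
\emph{weight} on $\bC^m$ is a psh function $\varphi$, finite and continuous away
from $0$, such that $\varphi(\lambda x)=\varphi(x)+\ln|\lambda|$. For a function
$f$ with $f(\lambda x)=\lambda^nf(x)$, let
\begin{equation}
\|f\|_\varphi^2\coloneqq\int|f|^2e^{-2n\varphi}\,d\nu,
\end{equation}
where $\nu$ is the uniform probability measure on the unit sphere. We equip
projective space with the Fubini--Study form $\omega=\ddb\ln|x|$. We need four
standard facts.

\begin{enumerate}
\item[(F1)] \emph{Mean value inequality.} For a form $f$ and $0<r\leq|x|/2$,
\[
|f(x)|\leq(2|x|/r)^m\,\|f\|_\varphi\max_{|y-x|\leq r}e^{n\varphi(y)}.
\]
To see this, average $|f|^2$ over the ball of radius $r$ about $x$, which lies in
the ball of radius $2|x|$ about~$0$.

\item[(F2)] \emph{H\"ormander's estimate}~\cite{Demailly}. Suppose that
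$\ddb\varphi\geq\lambda\omega$ with $\lambda\geq0$. For every smooth $s$ on
$\bC^m\setminus\{0\}$ that is homogeneous of degree $n$, there is a form $f$ with
\[
\|s-f\|_\varphi^2\leq\frac{O(1)}{1+n\lambda}\|\bar\partial s\|_\varphi^2 .
\]
The case $\lambda=0$ is allowed because projective space has positive Ricci
curvature.

\item[(F3)] \emph{Ohsawa--Takegoshi extension}~\cite{OT}. A form $f$ on a subspace
of $\bC^m$ with $|f|\leq e^{n\varphi}$ extends to a form $\hat f$ on $\bC^m$ with
$\|\hat f\|_\varphi\leq(2m)^{O(m)}$. This follows by extending in the unit ball, one
dimension at a time, and keeping the homogeneous part of degree $n$.

\item[(F4)] \emph{Berndtsson's theorem}~\cite[Theorem~1.2]{Berndtsson}. Let $w$ be
psh on $\bD\times\bC^m$, with $w(\zeta,\lambda x)=w(\zeta,x)+\ln|\lambda|$ and
$w(\zeta,x)-\ln|x|$ bounded. For every holomorphic $\xi:\bD\to\Sym^n\bC^m$, the
function
\[
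\zeta\mapsto\ln\sup\big\{|\langle f,\xi(\zeta)\rangle|:\|f\|_{w(\zeta,\cdot)}\leq1\big\}
\]
is subharmonic. The cited theorem gives this for smooth $w$. A general $w$ is the
decreasing limit, as $r\downarrow0$, of the averages of $w(\zeta+ra,x+rHx)$ against a
smooth, compactly supported, radial density in $(a,H)\in\bC\times\bL(\bC^m)$.
\end{enumerate}

Facts (F1) and (F2) also hold on a product of two projective spaces, with one
prefactor in (F1) for each variable. We apply them to kernels, for which the
holomorphic variables are $(\bar X,Y)$.

\section{Potentials of states}
\label{sec:potentials}

\subsection{Definition and basic properties}

\begin{definition}[Potential]
\label{def:potential}
A \emph{potential} is a weight $u$ on $\bL(A)$ such that $u(I)=0$,
$u(Z^\dagger)=u(Z)$, and
\begin{equation}
2u(Z)\leq u(P)+u(P')\qquad\text{whenever}\qquad
\begin{bmatrix}P&Z\\Z^\dagger&P'\end{bmatrix}\geq0. \label{eq:CS}
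\end{equation}
\end{definition}

Condition~\eqref{eq:CS} says that
$2u(X^\dagger Y)\leq u(X^\dagger X)+u(Y^\dagger Y)$ for all $X,Y\in\bL(A,F)$ and all
$F$. It is preserved by maxima, by averages, and by composition with completely
positive maps. It holds for $\ln\|Z\|$, and it holds for $\frac1n\ln|p_\rho(Z)|$ when
$\rho\geq0$. Thus, for every state $\rho$ on $A^{\otimes n}$ and every $b\geq0$,
\begin{equation}
u_{\rho,b}(Z)\coloneqq\max\Big\{\frac1n\ln|p_\rho(Z)|,\ \ln\|Z\|-b\Big\}
\label{eq:urho}
\end{equation}
is a potential. Taking equal diagonal blocks in~\eqref{eq:CS} shows that every
potential satisfies
\begin{equation}
u(Z)\leq\ln\|Z\|,\qquad\qquad u(P)\leq u(P')\quad\text{if }0\leq P\leq P'.
\label{eq:monotone}
\end{equation}

Let $d=\dim A$. For $\eps\in[0,1/2]$, we define two enlargements of $u$:
\begin{align}
u_\eps(Z)&\coloneqq\max\{u(Z+\Delta):\|\Delta\|\leq3d\eps\|Z\|\},\\
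g_\eps(Y)&\coloneqq\tfrac12u\big(Y^\dagger Y+\eps|Y|^2I\big),\qquad Y\in\bL(A,F).
\end{align}
The maximum principle for $\lambda\mapsto u(\lambda Z+\eps\|Z\|I)$ on the unit disc
gives
\begin{equation}
u_\eps(Z)\geq\ln(\eps\|Z\|). \label{eq:lower}
\end{equation}
If $\eps>0$, $|Y|=1$, and $|Y'-Y|\leq r\leq1$, then
$Y'^\dagger Y'+\eps|Y'|^2I\leq(1+6r/\eps)(Y^\dagger Y+\eps I)$, so that
\begin{equation}
g_\eps(Y')\leq g_\eps(Y)+3r/\eps. \label{eq:lipschitz}
\end{equation}

\subsection{Realizing a potential by a state}

The next theorem approximates a potential from both sides. Part (a) bounds $p_\rho$
from above, including at non-Hermitian arguments, where small values come from
cancellation. Part (b) bounds the operator $\rho$ from below.

\begin{theorem}[Realization]
\label{thm:realization}
There is an absolute constant $c$ with the following property. Let $\cX=\bL(A,F)$,
where $\dim F\geq d$ and $D\coloneqq\dim\cX\geq2$. Let $u$ be a potential,
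$\eps\in(0,1/2]$, and $n\geq(D/\eps)^c$. Then there is a permutation-invariant
operator $\rho>0$ on $A^{\otimes n}$, with $\Tr[\rho]\geq e^{-n\eps}$, such that:
\begin{enumerate}
\item[(a)] $|p_\rho(Z)|\leq e^{n(u_\eps(Z)+\eps)}$ for all $Z\in\bL(A)$.
\item[(b)] If $f$ is a form on a subspace $\cY\subseteq\cX$ with
$|f|\leq e^{ng_\eps}$, then
\[
|\langle f,\xi\rangle|^2\leq e^{n\eps}\Tr[\rho\,\xi^\dagger\xi]
\qquad\text{for all }\xi\in\Sym^n\cY.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The plan is to take a Bergman kernel, which is positive but too large away from the
diagonal, and to cut off that part by a perturbation too small to destroy positivity.

Put $t=D/\eps$, $\eta=t^{-c_1}$, and $r=t^{-c_2}$. The absolute constants $c_1$, $c_2$,
and $c$ are chosen sufficiently large, in that order. The letter $K$ denotes a factor
of size $(nt)^{O(D)}$, which may change from line to line.

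\medskip\noindent\emph{Step 1: Smoothing.}
Let $\mu$ be a smooth probability density on Hermitian operators $W$, supported in
$\eps I\leq W\leq2\eps I$, whose directional derivatives up to order three have $L^1$
norm $t^{O(1)}$. For example, take a product of bumps of width $\eps/(2d)$ in
orthonormal coordinates centered at $\frac32\eps I$. Define
\[
\tilde u(Z)=\int u(Z+\Tr[Z]W)\,\mu(W)\,dW,\qquad
\tilde G(X)=\tfrac12\tilde u(X^\dagger X).
\]
The maps $Z\mapsto Z+\Tr[Z]W$ are invertible and completely positive, so $\tilde u$ is
a weight satisfying~\eqref{eq:CS}. A change of variables gives
\[
\tilde G(X)=\ln|X|+\frac12\int u(P)\,\mu\big(P-X^\dagger X/|X|^2\big)\,dP .
\]
On the support of the integrand, $\ln\eps\leq u(P)\leq\ln2$ by~\eqref{eq:monotone}.
Hence $\tilde G$ and its derivatives up to order three are bounded by $t^{O(1)}$ on
$\frac12\leq|X|\leq2D$. Also
\begin{equation}
g_\eps(X)\leq\tilde G(X)\leq\ln|X|+1. \label{eq:Gbounds}
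\end{equation}
By~\eqref{eq:CS}, $\tilde G(X)\geq\tilde u(X_0^\dagger X)-\tilde G(X_0)$, with equality
at $X=X_0$. The right-hand side is psh in $X$, so $\tilde G$ satisfies the sub-mean
value inequality at every $X_0\neq0$ and is a weight.

Now set
\[
\hat u(Z)=(1-\eta)\tilde u(Z)+\eta\ln|\Tr[Z]|,\qquad
G(X)=(1-\eta)\tilde G(X)+\eta\ln|X|,
\]
and $\varphi(X,Y)=G(X)+G(Y)$. Then $G$ obeys the same derivative bounds as $\tilde G$,
and $\ddb G\geq\eta\omega$. By~\eqref{eq:CS},
\begin{equation}
\hat u(X^\dagger Y)\leq\varphi(X,Y),\quad\text{with equality if $X$ and $Y$ are
proportional.} \label{eq:contact}
\end{equation}

\medskip\noindent\emph{Step 2: A weight that equals $\varphi$ near the diagonal.}
For a unitary $R$ on the Hilbert space $\cX$ with $\|R-I\|\leq r$, define
\begin{align}
\psi_R(X,Y)&=\varphi(X,Y)-(1-\eta)\big[\varphi(X,RY)-\hat u(X^\dagger(RY))\big]
\label{eq:psi1}\\
&=(1-\eta)\hat u(X^\dagger(RY))+\eta G(X)+\eta G(Y)+(1-\eta)\big[G(Y)-G(RY)\big].
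\label{eq:psi2}
\end{align}
The last bracket is a function on projective space with $C^2$ norm at most
$t^{O(1)}r$, while $\ddb(\eta G)\geq\eta^2\omega$. Thus $\psi_R$ is psh in $(\bar X,Y)$
once $c_2$ is large enough. Let $\psi=\max_R\psi_R$. This function is psh, and it is
finite and continuous for $X,Y\neq0$. Write
\[
h(X,Y)=1-\frac{|\Tr[X^\dagger Y]|^2}{|X|^2|Y|^2}
\]
for the squared sine of the angle between $X$ and $Y$. If $h\leq r^2/4$, then the
angle is at most $r$, and some admissible $R$ makes $RY$ proportional to $X$.
By~\eqref{eq:contact} and~\eqref{eq:psi1},
\begin{equation}
\psi\leq\varphi\ \text{ everywhere},\qquad\psi=\varphi\ \text{ where }h\leq r^2/4 .
\label{eq:psiphi}
\end{equation}

We also need an upper bound on $\psi$. Let $\|Z\|=1$, let $V:A\to F$ be an isometry,
and let $(X_0,Y_0)$ be either $(V,VZ)$ or $(VZ,V)$. Then $X_0^\dagger Y_0$ is $Z$ or
$Z^\dagger$. Suppose that $|X-X_0|\leq r$ and $|Y-Y_0|\leq r$. The operator
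$Z'=X^\dagger(RY)$ satisfies
\[
\|Z'+\Tr[Z']W-X_0^\dagger Y_0\|\leq2d\eps+t^{O(1)}r\leq3d\eps
\]
on the support of $\mu$. Since $u_\eps(Z^\dagger)=u_\eps(Z)$, we get
$\tilde u(Z')\leq u_\eps(Z)$. Using~\eqref{eq:psi2} and then~\eqref{eq:lower},
\begin{equation}
\psi(X,Y)\leq(1-\eta)^2u_\eps(Z)+t^{O(1)}(\eta+r)\leq u_\eps(Z)+\eps/2 .
\label{eq:psiupper}
\end{equation}

\medskip\noindent\emph{Step 3: The Bergman kernel is concentrated near the diagonal.}
Let $(f_i)_i$ be a basis of forms on $\cX$ that is orthonormal for $\|\cdot\|_G$, and
let $k_0(X,Y)=\sum_i\overline{f_i(X)}f_i(Y)$. Put $a=c_0\sqrt{\eta n}$, where $c_0>0$ is
a small absolute constant. We claim that
\begin{equation}
\iint|k_0|^2e^{-2n\varphi}e^{ah}\,d\nu\,d\nu\leq K. \label{eq:decay}
\end{equation}
Fix a unit vector $X$, and write
\[
b=k_0(X,\cdot),\qquad\phi=a\,h(X,\cdot),\qquad G'=G+\frac{\phi}{2n},\qquad
s=e^{\phi}b .
\]
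The first and second derivatives of $\phi$ are $O(a)$. Hence
$\ddb G'\geq\eta\omega/2$ and $\|\bar\partial s\|_{G'}\leq O(a)\|s\|_{G'}$. By (F2) and
the choice of $c_0$, there is a form $f$ with $\|s-f\|_{G'}\leq\frac12\|s\|_{G'}$. The
reproducing property $\int\bar bfe^{-2nG}d\nu=f(X)$ and the Cauchy--Schwarz inequality
give
\[
\|s\|_{G'}^2=\int\bar b\,(s-f)\,e^{-2nG}d\nu+f(X)\leq\tfrac12\|s\|_{G'}^2+|f(X)| .
\]
The weight $G'$ is $t^{O(1)}$-Lipschitz near $X$, and $G'(X)=G(X)$. So (F1), with
radius $1/(nt^{O(1)})$, gives
$|f(X)|\leq Ke^{nG(X)}\|f\|_{G'}\leq\frac32Ke^{nG(X)}\|s\|_{G'}$. It follows that
\[
\int|b|^2e^{\phi}e^{-2nG}d\nu=\|s\|_{G'}^2\leq Ke^{2nG(X)} .
\]
Dividing by $e^{2nG(X)}$ and integrating over $X$ proves~\eqref{eq:decay}.

\medskip\noindent\emph{Step 4: Cutting off the kernel.}
Let $\chi$ be a smooth function of $h$ with values in $[0,1]$, equal to $1$ for
$h\leq r^2/8$ and to $0$ for $h\geq r^2/4$, with $|\bar\partial\chi|=O(r^{-2})$.
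By~\eqref{eq:psiphi} and~\eqref{eq:decay},
\[
\|(1-\chi)k_0\|_\varphi^2+\|k_0\bar\partial\chi\|_\psi^2\leq Ke^{-ar^2/8}.
\]
For $c$ large enough, this is below any prescribed absolute constant, because
$ar^2=c_0\sqrt n\,t^{-c_1/2-2c_2}$ while $\ln K=O(D\ln(nt))$. Applying (F2) to
$\chi k_0$ with the weight $\psi$, we obtain a kernel $k$ with
$\|\chi k_0-k\|_\psi\leq1/4$. Using~\eqref{eq:psiphi} again,
\begin{equation}
\|k_0-k\|_\varphi\leq\|(1-\chi)k_0\|_\varphi+\|\chi k_0-k\|_\psi\leq\tfrac12,\qquad
\|k\|_\psi\leq\|k_0\|_\varphi+\tfrac14\leq K. \label{eq:kbounds}
\end{equation}
In the basis $(f_i)_i$, the kernel $k_0$ is the identity matrix and $\|\cdot\|_\varphi$
is the Hilbert--Schmidt norm. Therefore the Hermitian part
$k'(X,Y)=\frac12\big(k(X,Y)+\overline{k(Y,X)}\big)$ satisfies $k'\succeq\frac12k_0$.
Since $G(UX)=G(X)$ for every unitary $U$ on $F$, we have $k_0(UX,UY)=k_0(X,Y)$.
Lemma~\ref{lem:schur} now provides a permutation-invariant $\rho\geq0$ with
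\begin{equation}
p_\rho(X^\dagger Y)=\int k'(UX,UY)\,dU\succeq\tfrac12k_0(X,Y). \label{eq:rho}
\end{equation}

\medskip\noindent\emph{Step 5: Verification.}
For (a), we may assume that $\|Z\|=1$. By~\eqref{eq:rho}, $p_\rho(Z)$ is an average of
the numbers $k(V,VZ)$ and $\overline{k(VZ,V)}$ over isometries $V$. By (F1),
\eqref{eq:psiupper}, and~\eqref{eq:kbounds}, each has modulus at most
$Ke^{n(u_\eps(Z)+\eps/2)}$. This proves (a), since $K\leq e^{n\eps/2}$.

For (b), note that~\eqref{eq:Gbounds} implies $g_\eps\leq G+\eta$. By (F3), $f$ has an
extension $\hat f$ with $\|\hat f\|_G\leq Ke^{n\eta}$. Expanding $\hat f$ in the basis
$(f_i)_i$ and using~\eqref{eq:rho},
\[
|\langle f,\xi\rangle|^2\leq\|\hat f\|_G^2\sum_i|\langle f_i,\xi\rangle|^2
\leq2K^2e^{2n\eta}\Tr[\rho\,\xi^\dagger\xi]\leq e^{n\eps}\Tr[\rho\,\xi^\dagger\xi].
\]

Finally, let $V$ be an isometry. Applying (b) to $f(\lambda V)=\lambda^n$ and
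$\xi=V^{\otimes n}$ gives $\Tr[\rho]\geq e^{-n\eps}$. Part (b) also shows that
$\Tr[\rho\,\xi^\dagger\xi]>0$ for every nonzero $\xi\in\Sym^n\cX$. Taking
$\xi=V^{\otimes n}\Pi$, where $\Pi$ projects onto the kernel of $\rho$, shows that
$\rho>0$.
\end{proof}

\section{Regularized R\'enyi relative entropy of channels}
\label{sec:channels}

\subsection{Definition and basic properties}

Let $\cN$ and $\cM$ be channels from $A$ to $B$, and fix $(\alpha,z)$ as
in~\eqref{eq:range}. We write $d=d_A$ and $D=(d_Ad_B)^2$, and we exclude the trivial
case $D=1$.

\begin{definition}[Regularized R\'enyi exponent]
For $\rho\geq0$ on $A^{\otimes n}$ with purification $\Psi$, let
\[
Q_n(\rho)\coloneqq Q_{\alpha,z}\big((\mathrm{id}\otimes\cN^{\otimes n})(\Psi)\,\big\|\,
(\mathrm{id}\otimes\cM^{\otimes n})(\Psi)\big).
\]
With the minimum taken over states, define
\begin{equation}
E^{(n)}_{\alpha,z}\coloneqq-\frac1n\ln\min_\rho Q_n(\rho),\qquad
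E^\infty_{\alpha,z}\coloneqq\lim_{n\to\infty}E^{(n)}_{\alpha,z}
=\sup_nE^{(n)}_{\alpha,z}\in[0,\infty].
\end{equation}
The regularized R\'enyi relative entropy of the channels is
$E^\infty_{\alpha,z}/(1-\alpha)$.
\end{definition}

By data processing, mixed probes do no better than pure ones. Product probes show that
$nE^{(n)}_{\alpha,z}$ is superadditive, so the limit exists and equals the supremum.

Fix minimal Stinespring isometries $V_\cN:A\to B\otimes E_\cN$ and
$V_\cM:A\to B\otimes E_\cM$. Both environments have dimension at most $d_Ad_B$. For
$C\in\cC\coloneqq\bL(E_\cM,E_\cN)$, define
\begin{equation}
X_C\coloneqq(I\otimes C^\dagger)V_\cN,\qquad Y_C\coloneqq(I\otimes C)V_\cM,\qquad
Z_C\coloneqq V_\cN^\dagger(I\otimes C)V_\cM=\sum_{i,j}C_{ij}N_i^\dagger M_j .
\end{equation}
Since $Z_C=X_C^\dagger V_\cM=V_\cN^\dagger Y_C$, we have
\begin{equation}
\|Z_C\|\leq\|X_C\|\leq\|C\|,\qquad\|Z_C\|\leq\|Y_C\|\leq\|C\|. \label{eq:ZXY}
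\end{equation}
By minimality, $\Sigma_\cN=\Tr_B[V_\cN V_\cN^\dagger]$ and
$\Sigma_\cM=\Tr_B[V_\cM V_\cM^\dagger]$ are invertible. Moreover,
\begin{equation}
|X_C|=|\Sigma_\cN^{1/2}C|,\qquad|Y_C|=|C\Sigma_\cM^{1/2}|, \label{eq:Sigma}
\end{equation}
so the maps $C\mapsto X_C$ and $C\mapsto Y_C$ are injective.

The range~\eqref{eq:range} makes the three numbers
\begin{equation}
\theta_0=\frac1z-1,\qquad\theta_1=1-\frac\alpha z,\qquad\theta_2=1-\frac{1-\alpha}z
\end{equation}
nonnegative, and their sum is one. Divide the unit circle, up to endpoints, into open
arcs $I_0,I_1,I_2$ of lengths $2\pi\theta_j$. Let $\vartheta_j$ be the holomorphic
function on $\bD$ whose real part is the harmonic measure of $I_j$, with
$\vartheta_j(0)=\theta_j$. It extends continuously to the open arcs, and
$\Real\vartheta_j$ equals $1$ on $I_j$ and $0$ on the other two.

We now express $Q_n(\rho)$ as an interpolation norm. For $\rho>0$, let
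\[
\tau_\cN=\Tr_{B^n}[V_\cN^{\otimes n}\rho V_\cN^{\dagger\otimes n}],\qquad
\tau_\cM=\Tr_{B^n}[V_\cM^{\otimes n}\rho V_\cM^{\dagger\otimes n}],\qquad
T=\Tr_{B^n}[V_\cM^{\otimes n}\rho V_\cN^{\dagger\otimes n}].
\]
The first two operators are invertible. Define three norms on $\cC^{\otimes n}$ by
\[
\|\xi\|_{(0)}=\|\xi\|,\qquad\|\xi\|_{(1)}=|\tau_\cN^{1/2}\xi|,\qquad
\|\xi\|_{(2)}=|\xi\tau_\cM^{1/2}| .
\]
On tensor powers, these objects reduce to $p_\rho$:
\begin{equation}
\Tr[TC^{\otimes n}]=p_\rho(Z_C),\quad
\|C^{\otimes n}\|_{(1)}^2=p_\rho(X_C^\dagger X_C),\quad
\|C^{\otimes n}\|_{(2)}^2=p_\rho(Y_C^\dagger Y_C). \label{eq:symbols}
\end{equation}

\begin{lemma}
\label{lem:families}
Let $\rho>0$ and $q=Q_n(\rho)^{1/2z}$. If $q=0$, then $T=0$. If $q>0$, then there are
bounded holomorphic functions $T(\zeta)$ and $\xi(\zeta)$ on $\bD$, continuous up to the
open arcs, such that $T(0)=T$, $\Tr[T\xi(0)]=q$, and
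\[
\|\xi(\zeta)\|_{(j)}=1,\qquad|\Tr[T(\zeta)\xi']|\leq q\|\xi'\|_{(j)}
\qquad\text{for all }\zeta\in I_j,\ \xi'\in\cC^{\otimes n}.
\]
If $\rho$ is permutation invariant, then $\xi(\zeta)\in\Sym^n\cC$.
\end{lemma}

\begin{proof}
Reshape the two purified output vectors into matrices $a$ and $b$ whose rows are indexed
by the environments. Then $\tau_\cN=aa^\dagger$, $\tau_\cM=bb^\dagger$, and
$T=ba^\dagger$, while $a^\dagger a$ and $b^\dagger b$ are the transposed outputs of the
channels. The polar decompositions $a=U_a(a^\dagger a)^{1/2}$ and
$b=U_b(b^\dagger b)^{1/2}$ give
\[
S\coloneqq\tau_\cM^{-\theta_2/2}\,T\,\tau_\cN^{-\theta_1/2}
=U_b(b^\dagger b)^{(1-\alpha)/2z}(a^\dagger a)^{\alpha/2z}U_a^\dagger .
\]
Hence $\|S\|_{2z}=q$, which settles the case $q=0$. Otherwise, write the polar
decomposition as $S=qUP^{1/2z}$, where $P$ is a state. Put
$\beta=(\vartheta_1+\vartheta_2)/2$, so that $1-\beta(0)=1/(2z)$. With powers of $P$ taken
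on its support, set
\[
T(\zeta)=q\,\tau_\cM^{\vartheta_2/2}\,UP^{1-\beta}\,\tau_\cN^{\vartheta_1/2},\qquad
\xi(\zeta)=\tau_\cN^{-\vartheta_1/2}\,P^{\beta}U^\dagger\,\tau_\cM^{-\vartheta_2/2}.
\]
These are bounded because the exponents have bounded real parts, and the identities at
$\zeta=0$ are immediate. We have $\Real\beta=0$ on $I_0$ and $\Real\beta=1/2$ on
$I_1\cup I_2$. The boundary claims follow from unitary invariance of the Schatten norms
and H\"older's inequality. If $\rho$ is permutation invariant, then every factor of
$\xi(\zeta)$ commutes with permutations.
\end{proof}

\subsection{Variational formula for the regularized R\'enyi relative entropy}

For a potential $u$ and $\eps\in[0,1/2]$, the single-letter counterparts of the three
norms are
\begin{equation}
v_0^\eps(C)=\ln\|C\|,\qquad v_1^\eps(C)=g_\eps(X_C),\qquad v_2^\eps(C)=g_\eps(Y_C).
\end{equation}
We interpolate between them. Let $w_\eps$ be the largest psh function on $\bD\times\cC$
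such that
\begin{equation}
w_\eps(\zeta,C)\leq\Phi_\eps(\zeta,C)\coloneqq
\sum_{j=0}^2\Real\vartheta_j(\zeta)\,v_j^\eps(C).
\end{equation}
It exists because $\Phi_\eps$ is upper semi-continuous. By maximality,
$w_\eps(\zeta,\lambda C)=w_\eps(\zeta,C)+\ln|\lambda|$. Each $v_j^\eps(C)-\ln|C|$ is
bounded, and hence so is $w_\eps(\zeta,C)-\ln|C|$. Define
\begin{equation}
J_\eps(u)\coloneqq\sup_{C\neq0}\big\{u_\eps(Z_C)-w_\eps(0,C)\big\},\qquad
J(u)\coloneqq J_0(u)=\sup_{C\neq0}\big\{u(Z_C)-w_0(0,C)\big\}.
\end{equation}

\begin{proposition}
\label{prop:achieve}
There is an absolute constant $c$ such that, for every potential $u$, every
$\eps\in(0,1/2]$, and every $n\geq(D/\eps)^c$, some permutation-invariant state $\rho$
satisfies
\[
\frac1n\ln Q_n(\rho)\leq2zJ_\eps(u)+5\eps .
\]
\end{proposition}

\begin{proof}
Embed $B\otimes E_\cN$ and $B\otimes E_\cM$ in a space $F$ of dimension $d_Ad_B^2$. Let
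$\rho$ be the operator from Theorem~\ref{thm:realization}; we normalize it at the end.
We may assume that $q=Q_n(\rho)^{1/2z}>0$. Let $\xi(\zeta)\in\Sym^n\cC$ be as in
Lemma~\ref{lem:families}. As before, $K$ denotes a factor $(nD/\eps)^{O(D)}$.

Consider the holomorphic family of linear maps
$L_\zeta(C)=\Sigma_\cN^{-\vartheta_1(\zeta)/2}\,C\,\Sigma_\cM^{-\vartheta_2(\zeta)/2}$,
which is bounded and has bounded inverse. For a form $f$ on $\cC$, let
\[
[f]_\zeta^2=\int|f(L_\zeta C)|^2e^{-2nw_\eps(\zeta,L_\zeta C)}\,d\nu(C),\qquad
m(\zeta)=\ln\sup\{|\langle f,\xi(\zeta)\rangle|:[f]_\zeta\leq1\}.
\]
The function $m$ is bounded above. It is subharmonic by (F4), applied to
$w_\eps(\zeta,L_\zeta C)$ and $(L_\zeta^{-1})^{\otimes n}\xi(\zeta)$.

We bound $m$ near a point $\zeta_0\in I_j$. Replacing $w_\eps$ by $\Phi_\eps$ can only
decrease $[f]_\zeta$, and the resulting norm is continuous in $\zeta$ up to $I_j$. Hence
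$\limsup_{\zeta\to\zeta_0}e^{m(\zeta)}$ is at most the supremum of
$|\langle f,\xi(\zeta_0)\rangle|$ over the forms with
\begin{equation}
\|f\circ L_{\zeta_0}\|_{v_j^\eps\circ L_{\zeta_0}}\leq1. \label{eq:unitball}
\end{equation}
Write $C'=L_{\zeta_0}C$. By~\eqref{eq:Sigma}, $|C|$ equals $|C'|$, $|X_{C'}|$, or
$|Y_{C'}|$ when $j=0$, $1$, or $2$, respectively. Thus $v_j^\eps\circ L_{\zeta_0}$
increases by at most $3Dr/\eps$ within distance $r\leq1$ of a unit vector. For $j=1,2$
this is~\eqref{eq:lipschitz}, and for $j=0$ it follows from $\|C'\|\geq|C'|/\sqrt D$. The
mean value inequality (F1), whose proof does not use plurisubharmonicity, with
$r=\eps/(nD)$ then shows that~\eqref{eq:unitball} implies $|f|\leq Ke^{nv_j^\eps}$
on~$\cC$. We claim that this gives
\begin{equation}
|\langle f,\xi\rangle|\leq Ke^{n\eps/2}\|\xi\|_{(j)}\qquad\text{for all }\xi\in\Sym^n\cC.
\label{eq:dualbound}
\end{equation}
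For $j=0$, this is the second part of Lemma~\ref{lem:schur}. For $j=2$, regard $f$ as a
form on the subspace $\{Y_C:C\in\cC\}$ and apply Theorem~\ref{thm:realization}(b) to
$\hat\xi=(I\otimes\xi)V_\cM^{\otimes n}$, noting that
$\Tr[\rho\,\hat\xi^\dagger\hat\xi]=\|\xi\|_{(2)}^2$. For $j=1$, regard $\bar f$ as a form on
$\{X_C:C\in\cC\}$ and use $\hat\xi=(I\otimes\xi^\dagger)V_\cN^{\otimes n}$ in the same way.

Since $\|\xi(\zeta_0)\|_{(j)}=1$, and $K\leq e^{n\eps/2}$ for $c$ large enough,
\eqref{eq:dualbound} gives $\limsup m\leq n\eps$ at all but at most three boundary points.
The maximum principle for subharmonic functions that are bounded above yields
$m(0)\leq n\eps$.

Now take $f(C)=\Tr[TC^{\otimes n}]=p_\rho(Z_C)$. By Theorem~\ref{thm:realization}(a), we
have $[f]_0\leq e^{n(J_\eps(u)+\eps)}$. Therefore
\[
q=\langle f,\xi(0)\rangle\leq e^{m(0)}[f]_0\leq e^{n(J_\eps(u)+2\eps)} .
\]
Finally, $Q_n(\rho/\Tr[\rho])=q^{2z}/\Tr[\rho]\leq e^{n\eps}q^{2z}$, and $z\leq1$.
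\end{proof}

\begin{theorem}[Single-letter formula]
\label{thm:formula}
For every pair of channels and all $(\alpha,z)$ in the range~\eqref{eq:range},
\begin{equation}
E^\infty_{\alpha,z}=-2z\inf_uJ(u),
\end{equation}
where the infimum is over all potentials on $\bL(A)$. Both sides may be $+\infty$.
\end{theorem}

\begin{proof}
Fix a potential $u$. By~\eqref{eq:monotone}, $w_\eps\geq w_0$. By continuity and
homogeneity, $u_\eps-u\to0$ uniformly away from $0$ as $\eps\to0$. Hence
$\limsup_{\eps\to0}J_\eps(u)\leq J(u)$, and Proposition~\ref{prop:achieve} gives
$E^\infty_{\alpha,z}\geq-2zJ(u)$.

Conversely, let $\rho>0$ be a state on $A^{\otimes n}$, let $q=Q_n(\rho)^{1/2z}$, and let
$u=u_{\rho,b}$ be the potential in~\eqref{eq:urho}. By~\eqref{eq:symbols},
$\|C^{\otimes n}\|_{(j)}\leq e^{nv_j^0(C)}$ for each $j$. Suppose that $q>0$.
Lemma~\ref{lem:families} and the maximum principle in $\zeta$ give
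\[
\frac1n\ln\big|\Tr[T(\zeta)C^{\otimes n}]\big|-\frac1n\ln q\leq\Phi_0(\zeta,C).
\]
The left-hand side is psh, so it is at most $w_0$. Setting $\zeta=0$, we find
\[
\frac1n\ln|p_\rho(Z_C)|\leq w_0(0,C)+\frac1n\ln q .
\]
This also holds if $q=0$, because then $T=0$. Next, by~\eqref{eq:ZXY}, the psh function
$\ln\|Z_C\|-b/2$ is at most each $v_j^0$, and hence at most $w_0$. Thus
$\ln\|Z_C\|-b\leq w_0(0,C)-b/2$. Together, the two bounds give
\[
J(u_{\rho,b})\leq\max\Big\{\frac1n\ln q,\,-\frac b2\Big\}.
\]
Letting $b\to\infty$ yields $2z\inf_uJ(u)\leq\frac1n\ln Q_n(\rho)$. By continuity this
holds for all states $\rho$, and it holds for all $n$.
\end{proof}

For $\alpha=z=1/2$, we have $\theta_0=1$ and $w_0(\zeta,C)=\ln\|C\|$. In this case,
Theorem~\ref{thm:formula} is~\eqref{eq:fidelity}.

\subsection{Rate of convergence}

\begin{definition}[Spanning pair]
The pair $(\cN,\cM)$ is \emph{spanning} if
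$\operatorname{span}\{N_i^\dagger M_j\}=\bL(A)$. In that case, $\gamma\in(0,1]$ denotes
the largest number such that every $Z\in\bL(A)$ equals $Z_C$ for some $C$ with
$\gamma\|C\|\leq\|Z\|$.
\end{definition}

For example, suppose that the unnormalized Choi operator of $\cM$ is at least
$\lambda I$, with $\lambda>0$. Then $\Sigma_\cM\geq\lambda I$, and $C\mapsto Y_C$ is a
bijection onto $\bL(A,B\otimes E_\cN)$. Solving $Y_C=V_\cN Z$ gives $Z_C=Z$, and
\eqref{eq:Sigma} shows that $\gamma\geq\sqrt{\lambda/d_A}$ for every $\cN$. The same holds
with the two channels exchanged.

The proof of Theorem~\ref{thm:formula} used a modulus of continuity that depends on $u$.
For spanning pairs, this dependence can be removed.

\begin{lemma}
\label{lem:stable}
For a spanning pair, every potential $u$ and every $\eps\in(0,1/2]$ satisfy
\[
J(u)\geq\ln\gamma,\qquad J_\eps(u)\leq J(u)+9d^2\eps/\gamma^2 .
\]
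\end{lemma}

\begin{proof}
By~\eqref{eq:monotone} and~\eqref{eq:ZXY}, $w_0\leq\Phi_0\leq\ln\|C\|$. Choosing $C$ with
$Z_C=I$ and $\|C\|\leq1/\gamma$ gives the first bound.

For the second, put $r=3d\eps/\gamma$ and $\kappa=r^2/\eps=9d^2\eps/\gamma^2\geq r$. Fix
$C_0$ with $Z_0\coloneqq Z_{C_0}\neq0$, and fix $\Delta$ with
$\|\Delta\|\leq3d\eps\|Z_0\|$. Choose $C_1$ with $Z_{C_1}=\Delta$ and
$\|C_1\|\leq r\|Z_0\|$. Choose also a linear functional $\ell$ with $\ell(Z_0)=1$ and
$|\ell(Z)|\leq\|Z\|/\|Z_0\|$ for all $Z$. The linear map $\Lambda C=C+\ell(Z_C)C_1$ satisfies
\[
Z_{\Lambda C_0}=Z_0+\Delta,\qquad\|\Lambda C-C\|\leq r\|Z_C\|\quad\text{for all }C.
\]
By~\eqref{eq:ZXY}, we have $\|\Lambda C\|\leq(1+r)\|C\|$ and
$\|Y_{\Lambda C}-Y_C\|\leq r|Y_C|$. The latter gives
\[
Y_{\Lambda C}^\dagger Y_{\Lambda C}
\leq(1+\kappa)Y_C^\dagger Y_C+(1+\kappa^{-1})r^2|Y_C|^2I
=(1+\kappa)\big(Y_C^\dagger Y_C+\eps|Y_C|^2I\big),
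\]
and the same holds with $X$ in place of $Y$. By~\eqref{eq:monotone},
$\Phi_0(\zeta,\Lambda C)\leq\Phi_\eps(\zeta,C)+\kappa$. Thus
$w_0(\zeta,\Lambda C)-\kappa$ is a psh minorant of $\Phi_\eps$, so it is at most
$w_\eps(\zeta,C)$. It follows that
\[
u(Z_0+\Delta)\leq J(u)+w_0(0,\Lambda C_0)\leq J(u)+\kappa+w_\eps(0,C_0).
\]
Taking the supremum over $\Delta$ and $C_0$ completes the proof.
\end{proof}

\begin{theorem}[Polynomial block length]
\label{thm:rate}
There is an absolute constant $c$ with the following property. For every spanning pair,
all $(\alpha,z)$ in the range~\eqref{eq:range}, all $\delta\in(0,1)$, and all
$n\geq(d_Ad_B/(\gamma\delta))^c$,
\begin{equation}
E^\infty_{\alpha,z}-\delta\leq E^{(n)}_{\alpha,z}\leq E^\infty_{\alpha,z}
\leq2\ln(1/\gamma).
\end{equation}
The first inequality is achieved by a permutation-invariant input state.
\end{theorem}

\begin{proof}
The last inequality follows from Theorem~\ref{thm:formula} and Lemma~\ref{lem:stable}.
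Let $\eps=\gamma^2\delta/(24d^2)$, and choose a potential with
$2zJ(u)\leq-E^\infty_{\alpha,z}+\eps$. The ratio $D/\eps$ is at most a fixed power of
$d_Ad_B/(\gamma\delta)$, so Proposition~\ref{prop:achieve} applies when $c$ is large
enough. Together with Lemma~\ref{lem:stable}, it gives a permutation-invariant state with
\[
\frac1n\ln Q_n(\rho)\leq-E^\infty_{\alpha,z}+\eps+\frac{18d^2\eps}{\gamma^2}+5\eps
\leq-E^\infty_{\alpha,z}+\delta .\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:gamma}
No bound on the block length can be independent of $\gamma$, even for qubits. Fix $n$, let
$\cN$ be the identity channel, and let $\cM$ be a rotation by a nonzero angle so small that
$E^{(n)}_{\alpha,z}<1$. Then $E^{(k)}_{\alpha,z}=\infty$ for some $k$~\cite{Acin}. Mixing
$\cM$ with a little depolarizing noise makes the pair spanning. By continuity,
$E^{(n)}_{\alpha,z}$ stays below $1$, while $E^{(k)}_{\alpha,z}$ is as large as we like.
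\end{remark}

\section{Regularized measured R\'enyi relative entropy of channels}
\label{sec:measured}

\subsection{Definition and basic properties}

\begin{definition}[Measured R\'enyi exponent]
For $\alpha\in(0,1)$, let
\[
Q^M_\alpha(\sigma_0\|\sigma_1)\coloneqq\inf_{(\Lambda_x)_x}\sum_x
\Tr[\Lambda_x\sigma_0]^\alpha\Tr[\Lambda_x\sigma_1]^{1-\alpha},
\]
where the infimum is over measurements with finitely many outcomes. Define
$E^{M,(n)}_\alpha$ and $E^{M,\infty}_\alpha$ as before, with $Q^M_\alpha$ in place of
$Q_{\alpha,z}$.
\end{definition}

Thus $nE^{M,(n)}_\alpha/(1-\alpha)$ is the measured R\'enyi relative entropy of
$\cN^{\otimes n}$ and $\cM^{\otimes n}$ from~\cite{HW}, without an energy constraint. The
standard pinching argument (see, e.g.,~\cite{HT}) relates it to the previous section.

\begin{proposition}
\label{prop:measured}
Let $\alpha\in(0,1)$ and $z=\max\{\alpha,1-\alpha\}$. For every pair of channels,
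\[
E^{M,\infty}_\alpha=E^\infty_{\alpha,z}=-2z\inf_uJ(u).
\]
For spanning pairs, Theorem~\ref{thm:rate} also holds for $E^{M,(n)}_\alpha$, with a larger
absolute constant $c$.
\end{proposition}

\begin{proof}
Both $Q^M_\alpha$ and $Q_{\alpha,z}$ are unchanged if we exchange the states and replace
$\alpha$ by $1-\alpha$. So assume that $z=\alpha\geq1/2$. Data processing gives
$Q^M_\alpha\geq Q_{\alpha,\alpha}$, and hence $E^{M,(n)}_\alpha\leq E^{(n)}_{\alpha,\alpha}$.

If $\rho$ is permutation invariant, then so are the outputs $\sigma_0,\sigma_1$ of its
canonical purification. They lie in an algebra of dimension at most $(n+1)^D$, so $\sigma_1$
has $k\leq(n+1)^D$ distinct eigenvalues. The pinching $\bar\sigma_0$ of $\sigma_0$ by the
eigenspaces of $\sigma_1$ is the average of $k$ conjugates of $\sigma_0$ by unitaries that
commute with $\sigma_1$. Measure in a common eigenbasis of $\bar\sigma_0$ and $\sigma_1$.
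Since $P\mapsto\Tr[P^\alpha]$ is subadditive on positive operators,
\[
Q^M_\alpha(\sigma_0\|\sigma_1)\leq Q_{\alpha,\alpha}(\bar\sigma_0\|\sigma_1)
\leq k^{1-\alpha}Q_{\alpha,\alpha}(\sigma_0\|\sigma_1).
\]
The states in Proposition~\ref{prop:achieve} are permutation invariant, so measuring costs
at most $D\ln(n+1)/n$ in the exponent. This tends to zero, and it is at most $\delta/2$ when
$n\geq(d_Ad_B/(\gamma\delta))^c$ with $c$ large enough. Both claims now follow from the
proofs of Theorems~\ref{thm:formula} and~\ref{thm:rate}, the latter with $\delta/2$ in place
of $\delta$.
\end{proof}

\subsection{Computing the regularized quantities}

\begin{corollary}
\label{cor:sdp}
Let $(\cN,\cM)$ be a spanning pair, and let $\delta\in(0,1)$.
\begin{enumerate}
\item For rational $\alpha=a/b\in(0,1)$, the number $E^{M,\infty}_\alpha$ is determined to
within $\delta$ by a semi-definite program with $O(\log b)$ linear matrix inequalities, each
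of size $(d_Ad_B/(\gamma\delta))^{O(d_A^2d_B^2)}$.
\item There is an algorithm that computes $E^\infty_{\alpha,z}$ to within $\delta$, given the
Choi operators with entries in $\mathbb{Q}[i]$ and rational $(\alpha,z)$ in the
range~\eqref{eq:range}.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the least $n$ allowed by Proposition~\ref{prop:measured}. By~\cite[Section~5.2]{HW},
$\exp(-nE^{M,(n)}_\alpha)$ is the value of a semi-definite program with $O(\log b)$ linear
matrix inequalities on $\bC^2\otimes(A\otimes B)^{\otimes n}$. The program is invariant under
permutations of the $n$ copies, so its variables may be taken to be permutation invariant.
As in~\cite{FST}, Schur--Weyl duality then reduces each inequality to blocks of total size at
most $2(n+1)^D$. This proves the first claim.

For the second, the numbers $\gamma$ and $\min_\rho Q_n(\rho)$ are defined by first-order
formulas over the real numbers with rational coefficients. They can therefore be computed by
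quantifier elimination, and Theorem~\ref{thm:rate} says which $n$ to use.
\end{proof}

We finish with the operational consequence. A \emph{block strategy} of length $n$ prepares a
fixed probe for $n$ channel uses and repeats it independently many times. In a \emph{hybrid}
block strategy, a fixed measurement is applied to each block and the outcomes are processed
classically. In a \emph{collective} block strategy, all outputs are measured jointly. The
Chernoff exponent of a strategy is the exponential decay rate of its average error
probability, per channel use, as the number of repetitions tends to infinity.

\begin{corollary}
\label{cor:chernoff}
For every pair of channels, the suprema of the Chernoff exponents of hybrid and of collective
block strategies are
\[
\sup_{0<\alpha<1}E^{M,\infty}_\alpha\qquad\text{and}\qquad
\sup_{0<\alpha<1}E^\infty_{\alpha,1},
\]
respectively, so both are given by Theorem~\ref{thm:formula}. For a spanning pair and
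$\delta\in(0,1)$, every block length $n\geq(d_Ad_B/(\gamma\delta))^c$ approaches these suprema
to within $\delta$. For a spanning pair with Choi operators over $\mathbb{Q}[i]$, both suprema
are computable.
\end{corollary}

\begin{proof}
By the classical and quantum Chernoff theorems~\cite{ACM,NS}, a fixed strategy has exponent
$\sup_\alpha e(\alpha)$. Here $e(\alpha)$ is $-\frac1n\ln Q_{\alpha,1}$, evaluated on the two
outcome distributions or on the two output states of one block. Exchanging suprema gives the
first claim. The second follows because the block lengths in Theorem~\ref{thm:rate} and
Proposition~\ref{prop:measured} do not depend on $\alpha$.

Each function $e$ is concave and nonnegative. Restricting $\alpha$ to
$\{1/k,\ldots,(k-1)/k\}$ therefore retains at least a fraction $1-2/k$ of its supremum, which
is at most $2\ln(1/\gamma)$. Computability now follows from Corollary~\ref{cor:sdp}.
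\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Below order one, the regularized measured and Petz--R\'enyi relative entropies of two channels
depend on an entangled probe only through a plurisubharmonic function of one input operator.
Positivity of the probe survives in the limit only as a symmetry and a Cauchy--Schwarz
inequality. This gives a single-letter formula for all pairs of channels. For spanning pairs,
it also gives a polynomial bound on the block length, and with it computability.

Several questions remain. We do not know whether the regularized quantities are computable for
pairs that are not spanning, or whether they can be approximated in time polynomial in the
dimensions. We have not tried to optimize the constant $c$, and we have not treated energy
constraints. Finally, Corollary~\ref{cor:chernoff} concerns strategies that repeat a block. For
unrestricted parallel strategies, the Fuchs--van de Graaf inequalities place the error exponent
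between $E^\infty_{1/2,1/2}$ and $2E^\infty_{1/2,1/2}$, but we do not determine it exactly.

\appendix

\section{The regularized fidelity is not multiplicative}
\label{app:nonadd}

A chain rule bounds the growth of a divergence, in one channel use, by the regularized channel
divergence. Applied one use at a time, it implies that the latter is additive under tensor
products of different pairs. This fails for the fidelity.

\begin{proposition}
Write $E=E^\infty_{1/2,1/2}$. There are qubit channels $\cM_1$ and $\cM_2$ such that
\[
E(\mathrm{id}\otimes\mathrm{id}\,\|\,\cM_1\otimes\cM_2)
>E(\mathrm{id}\|\cM_1)+E(\mathrm{id}\|\cM_2).
\]
\end{proposition}

\begin{proof}
For $\phi\in(0,\pi)$ and small $s>0$, let $\cM_\phi$ have the Kraus operators
\[
\sqrt{1-s^2}\operatorname{diag}(1,e^{i\phi}),\qquad s\operatorname{diag}(1,-e^{i\phi}).
\]
Take $\cN=\mathrm{id}$. If $|x-e^{i\phi}|\leq s\leq1/2$, then $\operatorname{diag}(1,x)=Z_C$
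for some $C$ with $\|C\|\leq2$. For a state $\rho$ on $n$ qubits, the polynomial
$p(x)=p_\rho(\operatorname{diag}(1,x))$ has degree at most $n$ and nonnegative coefficients,
and $p(1)=1$. Since $Q_n(\rho)=\|T\|_1$, equation~\eqref{eq:symbols} gives
$|p|\leq2^nQ_n(\rho)$ on the disc of radius $s$ about $e^{i\phi}$. The same bound holds on the
conjugate disc.

These two discs contain the set $\{|h|\leq s\sin\phi\}$, where
$h(x)=(x-e^{i\phi})(x-e^{-i\phi})$. Outside this set, $\ln|p|-\frac n2\ln|h|$ is subharmonic
and bounded above. Evaluating at $x=1$ and using the maximum principle, we get
\begin{equation}
E(\mathrm{id}\|\cM_\phi)\leq\ln2+\frac12\ln\frac{4}{s\sin\phi}. \label{eq:half}
\end{equation}
Next, let $m(r)$ be the maximum of $\ln|p|$ on the disc of radius $r$ about $e^{i\phi}$. We
have $m(\phi)\geq0$ and $m(e\phi)\leq n\ln(1+e\phi)\leq3\phi n$. Since $m$ is convex in
$\ln r$, it follows that $m(s)\geq-3\phi n\ln(\phi/s)$ for $s<\phi$. Hence
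\begin{equation}
E(\mathrm{id}\|\cM_\phi)\leq\ln2+3\phi\ln(\phi/s). \label{eq:small}
\end{equation}

Choose the angle $1/10$ for $\cM_1$ and $\pi-1/10$ for $\cM_2$. By~\eqref{eq:small}
and~\eqref{eq:half}, the sum of the two exponents is at most $\frac45\ln(1/s)+O(1)$. On the
other hand, $\cM_1\otimes\cM_2$ maps $(|00\rangle+|11\rangle)/\sqrt2$ to a state whose root
fidelity with the input is $\sqrt{2s^2(1-s^2)}$. The exponent of the product is therefore at
least $\ln(1/s)-O(1)$. Taking $s$ small proves the claim.
\end{proof}

\end{document}
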